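# A data-independent iteration bound for Newton's method on linear inequality systems

Claude

*Autonomous unpublished manuscript*

## Abstract

Newton's method with exact line search is known to find a least squares solution of $n$ linear inequalities in $m$ unknowns in finitely many steps. We prove that it needs at most $(n+1)^{Cm^2}$ steps, where $C$ is an absolute constant, for every real matrix, right-hand side and starting point. Arithmetic is exact, and when the generalized Hessian is singular the Newton point must depend on the active set alone. No bound in terms of the dimensions holds for Armijo backtracking.

*Keywords:* Linear inequalities; Piecewise-quadratic functions; Newton's method; Iteration bounds

## 1. Introduction and background

Let $A$ be a real $m\times n$ matrix and let $c\in\mathbb R^n$. We study the possibly inconsistent system

$$A^\top y\le c. \tag{1}$$

Write $r(y)=A^\top y-c$, and let $r^+$ denote the componentwise positive part of $r$. A least squares solution of (1) is a minimizer of

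$$F(y)=\tfrac12\|r(y)^+\|^2. \tag{2}$$

Newton's method minimizes the quadratic piece of $F$ at the current point and then searches along the resulting direction.

Han (1980) proved finite termination with exact line search, and Bramley and Winnicka (1996) made the linear algebra cheaper. Pınar (1998, Theorem 4.1) states finite termination for a version adapted from Madsen and Nielsen (1990), using results of Li and Swetits (1997). Related theorems are due to Sun (1997), Mangasarian (2002), and Keerthi and DeCoste (2005). The same iteration serves as the inner solver of Hermans et al. (2019).

The usual proof first establishes convergence and then shows that the iterates eventually reach a piece containing a minimizer. How long this takes depends on the data. Counting pieces gives no immediate bound, because the line search can stop short of the minimizer of a piece, and that piece may be entered again. We know of no earlier bound for this method in terms of $m$ and $n$ alone.

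Such bounds exist for other methods. Katzenelson (1965) follows a path one breakpoint at a time, and active set methods such as that of Lawson and Hanson (1974) minimize completely over a face in each major cycle. Fujishige et al. (2022) bound a family of the latter by $3^n$ major cycles and, for nonnegative least squares, polynomially in the dimensions and a circuit imbalance measure. The dual of (2) is a separable quadratic program. Megiddo and Tamir (1993) solve it in linear time for fixed $m$, and Cui et al. (2026) give an operation count independent of $c$ when $A$ is integral. A recent preprint announces a strongly polynomial algorithm for linear programming, which covers consistent systems (arXiv:2612.15390). Our result concerns the Newton iteration itself and does not improve the running times of these other algorithms.

Our contributions are the following.

1. We strengthen finite termination to the bound $(n+1)^{Cm^2}$, with no assumption on rank, consistency or nondegeneracy. For fixed $m$, the number of steps is thus polynomial in $n$, however ill-conditioned the data.
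2. We show that Armijo backtracking admits no such bound, and that the dependence on $n$ cannot be removed even for $m=2$.

Our algorithm coincides with those of Han and Pınar while the generalized Hessians are nonsingular. In the singular case we keep the exact line search and choose the Newton point as a function of the active set. Some change to Pınar's rule for that case is necessary, since as printed it can cycle (Example 5.1).

The proof starts from the fact that the linearization error of $r^+$ is nonnegative. This fact is familiar from monotone convergence proofs for M-matrices; see Brugnano and Casulli (2008). We also use the conformal decompositions of Rockafellar (1969), as do Fujishige et al. (2022).

Section 2 collects notation and two counting facts. Section 3 describes the algorithm and analyzes one step. The bound is proved in Section 4, and Section 5 contains the examples.

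## 2. Basic properties of $F$

Norms are Euclidean. Split the residual into violations and slacks:

$$x=r^+,\qquad s=(-r)^+,\qquad r=x-s.$$

The function $F=\frac12\|x\|^2$ is convex and differentiable, with $F'=Ax$. The *active set* at $y$ is

$$I(y)=\{i: r_i(y)\ge0\}. \tag{3}$$

Everything in Sections 2–4 remains valid if the inequality in (3) is made strict for some indices chosen in advance.

For an active set $I$, put $Q_I(y)=\frac12\sum_{i\in I}r_i(y)^2$. Its Hessian is $A_IA_I^\top$, where $A_I$ consists of the columns indexed by $I$. Fix a minimizer $z_I$ of $Q_I$, called the *Newton point*. Let $\rho^I=r(z_I)$, let $\xi^I$ agree with $\rho^I$ on $I$ and vanish elsewhere, and let $f_I=\frac12\|\xi^I\|^2$. The normal equations give $A\xi^I=0$, and therefore

$$\langle\xi^I,r(y)\rangle=2f_I\quad\text{for every }y. \tag{4}$$

**Lemma 2.1.** *Let $I=I(y)$, $d=\rho^I-r(y)$ and $\delta=2(F(y)-f_I)$. Then $d=\xi^I-x$ on $I$, the vector $x-\xi^I$ is orthogonal to $\xi^I$, and*

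$$\delta=\|x-\xi^I\|^2=-\langle x,d\rangle=-\langle F'(y),z_I-y\rangle .$$

*Moreover, $\delta=0$ if and only if $y$ minimizes $F$.*

**Proof.** The vector $x$ equals $r$ on $I$ and vanishes elsewhere. Hence (4) gives $\langle\xi^I,x\rangle=2f_I$, and the identities follow. If $\delta=0$, then $F'(y)=A\xi^I=0$. The converse follows from the last expression for $\delta$. □

**Lemma 2.2.** *The points of $\mathbb R^D$ have at most $(K+1)^D$ different membership patterns with respect to $K$ open or closed half-spaces.*

**Proof.** Choose one point for each pattern. Shift the bounding hyperplanes slightly so that they avoid these points and no membership changes. The points now lie in different cells of an arrangement, which has at most $\sum_{i\le D}\binom Ki\le(K+1)^D$ cells. □

Throughout, $q=n+1$ and $N=q^m$. By Lemma 2.2 there are at most $N$ active sets.

A nonzero vector in a subspace is *elementary* if its support is minimal among the nonzero vectors of that subspace.

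**Lemma 2.3.** *A subspace $S\subseteq\mathbb R^{q}$ of dimension $D\ge1$ has at most $q^{D-1}$ elementary vectors up to scaling. Every $u\in S$ is a sum of at most $D$ elementary vectors $v$, each having $v_i$ between $0$ and $u_i$ for all $i$.*

**Proof.** An elementary vector is determined up to scaling by $D-1$ suitably chosen zero coordinates. The second assertion is the conformal decomposition theorem of Rockafellar (1969). □

## 3. The Newton algorithm

There are two cases in the choice of $z_I$.

**Case 1.** $A_IA_I^\top$ is nonsingular. Then $z_I$ is unique.

**Case 2.** $A_IA_I^\top$ is singular. Any minimizer of $Q_I$ may be used, provided the same one is used whenever $I$ recurs. One may take, for example, the minimizer nearest to the starting point.

The algorithm is as follows.

```
while F'(y) ≠ 0
    I ← I(y)
    h ← z_I − y
    α ← a minimizer of F(y + αh) over α ≥ 0
    y ← y + αh
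endwhile
```

The line search has a solution because its objective is piecewise quadratic and bounded below. By Lemma 2.1, every step has $\delta>0$ and $\alpha>0$, and it strictly decreases $F$.

Step $l$ leads from $y^l$ to $y^{l+1}$. Its quantities are written $r^l,x^l,s^l,\rho^l,\xi^l,d^l$ and $F_l,f_l,\delta_l,\alpha_l$.

**Lemma 3.1.** *At most $N$ steps have $\alpha_l\ge1$.*

**Proof.** Suppose that step $l$ uses $I$ and has $\alpha_l\ge1$. Then $z_I$ lies on the segment $(y^l,y^{l+1}]$, so convexity gives $F(z_I)<F_l$. If $I$ had been used before, the earlier line search would have ensured $F_l\le F(z_I)$. Thus this is the first use of $I$. □

Now consider a step with $\alpha<1$. We omit its index and mark the new point by a tilde. Define

$$p=\tilde x-(1-\alpha)x-\alpha\xi. \tag{5}$$

Since $\tilde r=(1-\alpha)r+\alpha\rho$, we have $p_i=\tilde s_i$ on $I$ and $p_i=\tilde x_i$ outside $I$. In particular, $p\ge0$.

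An index with $p_i>0$ is *leaving* if $i\in I$, and *entering* otherwise. A leaving index has $\tilde x_i=0$, and an entering index has $x_i=0$.

**Lemma 3.2.** *A step with $\alpha<1$ has the following properties.*

(a) *For a leaving index, $d_i\le\xi_i<0$ and $p_i\le\alpha|\xi_i|$. For an entering index,*

$$p_i\le\alpha\rho_i,\qquad \alpha d_i=p_i+s_i,\qquad 0<\rho_i\le d_i\le\rho_i/(1-\alpha).$$

(b) $\displaystyle\sum_{\rm entering}p_id_i=(1-\alpha)\delta+\sum_{\rm leaving}p_i|d_i|\le\delta.$

(c) $\tilde F-f=(1-\alpha)^2(F-f)+\pi$, *where $|\pi|\le\frac12\|p\|^2$.*

(d) $\alpha\delta/4\le F-\tilde F\le\alpha\delta.$

**Proof.** For a leaving index, $p_i=-\alpha\xi_i-(1-\alpha)x_i$ and $d_i=\xi_i-x_i$. For an entering index, $p_i=\alpha\rho_i-(1-\alpha)s_i$ and $d_i=\rho_i+s_i$. These formulas give (a).

Exact line search gives $\langle\tilde x,d\rangle=0$, and $\langle\xi,d\rangle=0$ by (4). Hence (5) gives $\langle p,d\rangle=(1-\alpha)\delta$. By (a), the sum over leaving indices in (b) is at most $\alpha\sum_{i\in I}d_i^2=\alpha\delta$. This proves (b).

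Lemma 2.1 gives $\frac12\|(1-\alpha)x+\alpha\xi\|^2=f+(1-\alpha)^2(F-f)$. Thus (c) holds with

$$\pi=\tfrac12\sum_{\rm entering}p_i^2-\tfrac12\sum_{\rm leaving}p_i^2.$$

Using $p_i\le\alpha d_i$ for entering indices and then (b), we obtain

$$\pi\le\tfrac12\alpha(1-\alpha)\delta+\tfrac12\sum_{\rm leaving}(\alpha|d_i|p_i-p_i^2)\le\tfrac12\alpha(1-\alpha)\delta+\tfrac18\alpha^2\delta.$$

Therefore $F-\tilde F=\alpha(1-\alpha/2)\delta-\pi\ge\alpha\delta/4$. The upper bound in (d) follows from convexity. □

## 4. Convergence analysis

We show first that very short steps cannot follow one another for long. We then show that an active set which produces a longer step can recur soon only if $F$ passes near one of boundedly many critical levels. Neither argument takes a limit.

Fix a sufficiently small absolute constant $\varepsilon_0>0$, and put

$$L=q^{m(4m+6)},\qquad \varepsilon=\frac{\varepsilon_0}{\sqrt{n^5L}},\qquad \eta=\frac{\varepsilon^8}{4L},\qquad L'=(N+1)L,\qquad \lambda=\frac{\eta}{160nL'}.$$

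A step is *short* if $\alpha\le\eta$. Constants in $O(\cdot)$ are absolute and independent of $\varepsilon_0$. Multiplying $A$ and $c$ by the same positive number does not change the iterates, so we may choose the unit in which residuals are measured.

A *stretch* $[a,b]$ consists of steps $a,\dots,b-1$, all with $\alpha_l<1$. On a stretch define

$$\tau_a=1,\qquad \tau_{l+1}=\frac{\tau_l}{1-\alpha_l},\qquad t_l=\tau_{l+1}-\tau_l=\alpha_l\tau_{l+1},$$

$$P^l=\tau_{l+1}p^l,\qquad P=\sum_lP^l,\qquad \Pi_l=\tau_{l+1}^2\pi_l.$$

By (5) and Lemma 3.2(c), for any constant $\phi$,

$$\tau_{l+1}x^{l+1}=\tau_lx^l+t_l\xi^l+P^l, \tag{6}$$

$$\tau_{l+1}^2(F_{l+1}-\phi)=\tau_l^2(F_l-\phi)+t_l(\tau_l+\tau_{l+1})(f_l-\phi)+\Pi_l. \tag{7}$$

Since every $P^l$ is nonnegative, $\sum_l|\Pi_l|\le\frac12\|P\|^2$.

The first lemma limits the slack that a previously violated inequality can acquire.

**Lemma 4.1.** *On every stretch,*

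$$\langle x^a+P,s^b\rangle\le\langle P,x^b\rangle+\tfrac12\|P\|^2+(\tau_b-1)\sum_lt_l\delta_l.$$

**Proof.** Sum (6), take the inner product with $r^b$, and use (4). This gives

$$\langle x^a+P,s^b\rangle=\langle x^a+P,x^b\rangle-2F_b+2\sum_lt_l(f_l-F_b).$$

We have $\langle x^a,x^b\rangle\le F_a+F_b$. Eliminate $F_a-F_b$ by summing (7) with $\phi=F_b$. The right-hand side is then at most

$$\langle P,x^b\rangle-\sum_l\Pi_l+\sum_lt_l(\tau_l+\tau_{l+1}-2)(F_b-f_l).$$

Finally, $0\le\tau_l+\tau_{l+1}-2\le2(\tau_b-1)$ and $F_b-f_l\le\delta_l/2$. □

For a stretch of at most $L$ short steps, the Cauchy–Schwarz inequality and Lemma 3.2(d) give

$$\mu:=\sum_l\alpha_l\sqrt{\delta_l}\le\varepsilon^4\sqrt{F_a-F_b}. \tag{8}$$

By (5) and Lemma 2.1,

$$\Big\|x^{k'}-x^k-\sum_{k\le l<k'}p^l\Big\|\le\mu\qquad(a\le k\le k'\le b). \tag{9}$$

Thus no violation decreases by more than $\mu$ within the stretch. Once $x_i$ exceeds $\mu$, it stays positive, and $p_i$ vanishes for the rest of the stretch.

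**Lemma 4.2.** *For any $L$ consecutive short steps there is a set $\Theta$ of at most $q^{m+2}$ positive numbers with the following property. Whenever $j$ enters at one of these steps $l$, some $\theta\in\Theta$ satisfies*

$$\theta/8\le\delta_l/d_j^l\le\theta. \tag{10}$$

**Proof.** Fix an active set $I$ used by these steps. Its values of $\delta$ decrease with time. Let $l_0$ be its first use and $b$ its last. Given $l_\nu$, let $l_{\nu+1}$ be the first later use with $\delta\le\delta_{l_\nu}/4$, if one exists.

Suppose that $l_{\nu+1}$ exists, and consider the stretch $[l_\nu,b]$. Since $F_b>f_I$, (8) gives $\mu\le\varepsilon^4\sqrt{\delta_{l_\nu}}$. By Lemma 2.1,

$$\|x^{l_{\nu+1}}-x^{l_\nu}\|\ge\sqrt{\delta_{l_\nu}}-\sqrt{\delta_{l_{\nu+1}}}\ge\tfrac12\sqrt{\delta_{l_\nu}}>\sqrt n\,\mu .$$

Some coordinate $i$ therefore changes by more than $\mu$, necessarily upwards. By (9), $p_i^l>0$ for some $l_\nu\le l<l_{\nu+1}$, and $p_i^l=0$ for $l_{\nu+1}\le l<b$. Different values of $\nu$ thus give different coordinates. Hence there are at most $n+1$ times $l_\nu$.

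Let $\Theta$ consist of the numbers $\delta_{l_\nu}/\rho_j^I$, for all $I$, $\nu$ and $j$ with $\rho_j^I>0$. Each use $l$ of $I$ has $\delta_{l_\nu}/4<\delta_l\le\delta_{l_\nu}$ for some $\nu$. Lemma 3.2(a) now gives (10). □

**Lemma 4.3.** *The algorithm never takes $L$ consecutive short steps.*

**Proof.** Suppose that it does, and take $\Theta$ from Lemma 4.2. We construct a set of thresholds such that, between any two of these iterates, some violation crosses a threshold upwards.

By Lemma 2.2 there are at most $q^{m+1}$ sets of the form $W=\{i:r_i(y)\le t\}$, with $y\in\mathbb R^m$ and $t\in\mathbb R$. For each such $W$ and each active set $J$, define

$$S(J,W)=\Big\{\Big(u,\ \sum_{i\notin W}\xi_i^Ju_i\Big):u\in\operatorname{range}A^\top\Big\}\subseteq\mathbb R^{n+1}.$$

This subspace has dimension at most $\min\{m,n\}$. Let $\mathcal R$ contain all positive ratios $v_j/v_w$ with $j,w\le n$, where $v$ is elementary in one of these subspaces. Lemma 2.3 gives $|\mathcal R|\le q^{3m+2}$. The *thresholds* are the numbers

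$$\frac{\varepsilon^2\theta}{64}\quad\text{and}\quad\frac{\theta R}{64n^2}\qquad(\theta\in\Theta,\ R\in\mathcal R).$$

There are at most $2q^{4m+4}$ of them. By Lemma 2.2, the conditions $r_w(y)>\beta$, with $w\le n$ and $\beta$ a threshold, produce at most $L$ patterns. Two of our $L+1$ iterates, say $y^a$ and $y^b$ with $a<b$, therefore have the same pattern. We obtain a contradiction by finding an index $w$ and a threshold $\beta$ with

$$x_w^a\le\beta<x_w^b. \tag{11}$$

Normalize so that $F_a-F_b=1$. On the stretch $[a,b]$ we then have $\mu\le\varepsilon^4$ and $\sum_l\alpha_l\delta_l\le4$. Put $W=\{i:r_i^a\le\mu\}$.

*Case 1: $x_w^b>\varepsilon$ for some $w\in W$.* By (9) there is a last step $l$ in the stretch with $p_w^l>0$, and $x_w^{l+1}\ge\varepsilon/2$. Hence $w$ enters at that step and $p_w^l\ge\varepsilon/2$. Choose $\theta$ as in (10). Lemma 3.2 gives

$$\frac\varepsilon2\le p_w^l\le\frac{\delta_l}{d_w^l}\le\theta\le\frac{8\alpha_l\delta_l}{\alpha_ld_w^l}\le\frac{32}{p_w^l}\le\frac{64}\varepsilon.$$

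The threshold $\beta=\varepsilon^2\theta/64$ satisfies $\mu\le\varepsilon^3/128\le\beta\le\varepsilon$, which proves (11).

*Case 2: $x_i^b\le\varepsilon$ for all $i\in W$.* We have $\tau_b\le2$ and $\tau_b-1\le2\sum_l\alpha_l\le\varepsilon^8$. By (9), indices in $W$ satisfy $P_i\le4\varepsilon$, and $x_i^l\le2\varepsilon$ throughout the stretch. Indices outside $W$ stay violated and have $P_i=0$. Applying Lemma 4.1 to $[a,b]$ and to its initial parts gives

$$\langle P,s^b\rangle=O(n\varepsilon^2),\qquad \langle x^a,s^l\rangle=O(n\varepsilon^2)\quad(a\le l\le b). \tag{12}$$

Note that $n\varepsilon^2=\varepsilon_0^2/(n^4L)$.

Some step $k$ of the stretch decreases $F$ by at least $1/L$, so $\alpha_k\delta_k\ge1/L$. By Lemma 3.2(b), this step has an entering index $j$ with $\delta_k/(2n)\le p_j^kd_j^k\le\delta_k$. The corresponding $\theta$ in (10) satisfies

$$\theta/(16n)\le p_j^k\le\theta. \tag{13}$$

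Let $u=r^b-r^k$. Since $u_j\ge s_j^k-s_j^b$ and $s_j^k=\alpha_kd_j^k-p_j^k$, (12) gives

$$p_j^ku_j\ge\frac1{2nL}-O(n\varepsilon^2)\ge\frac1{4nL}.$$

Let $J$ be the active set of a step with the least value $\delta_{\min}$ of $\delta$ in the stretch. Extend $u$ to $(u,u_{n+1})\in S(J,W)$. Lemma 2.3 supplies an elementary vector $(v,v_{n+1})$ with $v_j\ge u_j/n$ and with each $v_i$ between $0$ and $u_i$. Consequently

$$G:=p_j^kv_j\ge\frac1{4n^2L},\qquad -(s^b+x^k)\le v\le x^b+s^k. \tag{14}$$

Let a bar denote restriction to the indices in $\{1,\dots,n\}\setminus W$. The vector $v$ lies in the range of $A^\top$, so it is orthogonal to every $\xi^l$. Summing (6) therefore gives

$$\tau_b\sum_{i\in W}x_i^bv_i=\langle P,v\rangle+\sum_{i\in W}x_i^av_i+\langle\bar x^a-\tau_b\bar x^b,\bar v\rangle. \tag{15}$$

By (12) and (14), the first two terms on the right sum to at least $G-O(n\varepsilon^2)$.

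We next show that the third term is $O(\varepsilon^2)$. By (9), $\bar x$ changes by at most $\mu$ in norm within the stretch, and $\|\bar v\|\le\|\bar u\|\le\mu$. The choice of $J$ gives

$$(\tau_b-1)\|\bar x^b-\bar\xi^J\|\le2\sum_l\alpha_l\big(\mu+\sqrt{\delta_{\min}}\big)\le3\mu.$$

It follows that

$$|\langle\bar x^a-\tau_b\bar x^b,\bar v\rangle|\le4\mu^2+(\tau_b-1)|v_{n+1}|\le4\mu^2+(\tau_b-1)|u_{n+1}|\le7\mu^2+(\tau_b-1)|\langle\bar x^b,\bar u\rangle|.$$

Moreover,

$$\langle\bar x^b,\bar u\rangle=\tfrac12\big(\|\bar x^b\|^2-\|\bar x^k\|^2+\|\bar u\|^2\big)=F_b-F_k+O(n\varepsilon^2)=O(1).$$

This proves the estimate for the third term.

Thus (15) exceeds $G/2$, and some $w\in W$ has $x_w^bv_w>G/(4n)$. In particular, $v_w>0$. Take the threshold $\beta=\theta v_j/(64n^2v_w)$. By (13) and (14),

$$\frac1{256n^4L}\le\beta v_w\le\frac G{4n}<x_w^bv_w.$$

On the other hand, (12) and (14) give

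$$x_w^av_w\le x_w^a(x_w^b+s_w^k)=O(n\varepsilon^2)<\frac1{256n^4L}.$$

This proves (11) and completes the proof. □

It remains to count the longer steps. For an active set $I$, let $\mathcal K_I$ consist of the *critical values*

$$|f_I-f_J|,\qquad(\rho_j^J)^2,\qquad\Big(\frac{f_I-f_J}{\rho_j^J}\Big)^2\quad(\rho_j^J\ne0),$$

where $J$ ranges over the active sets and $j$ over the indices. Thus $|\mathcal K_I|\le(2n+1)N$.

**Lemma 4.4.** *Let $[a,b]$ be a stretch with $1\le b-a\le L'$. Suppose that steps $a$ and $b$ use the same active set $I$, and that $\alpha_a>\eta$. Put $e_l=F_l-f_I$. Then $\mathcal K_I$ meets the interval $[\lambda^2e_b,\ e_a/\lambda^2]$.*

**Proof.** Suppose not. Normalize so that $e_a=1$; then $0<e_b\le e_l\le1$ for $a\le l\le b$. Put $\gamma_l=f_I-f_l$. Since $\delta_l=2(e_l+\gamma_l)>0$, we have $\gamma_l>-1$. Each step is therefore either *near*, with $|\gamma_l|<\lambda^2e_b$, or *far*, with $\gamma_l>\lambda^{-2}$. Let

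$$H=\max_{a\le l\le b}\tau_l\sqrt{e_l}.$$

**Claim.** *For every step $l$ of the stretch and every index $i$,*

$$P_i^l\le8\lambda H,\qquad t_l\xi_i^l\ge-8\lambda H,\qquad t_l\xi_i^l\le8\lambda H\ \text{ if }x_i^l\le1. \tag{16}$$

We use $-\sqrt{\delta_l}\le\xi_i^l\le x_i^l+\sqrt{\delta_l}$, which follows from Lemma 2.1. For leaving indices, the first inequality of (16) follows from the second by Lemma 3.2(a).

Consider a near step, so that $\delta_l\le4e_l$. If $\xi_i^l<0$ or $x_i^l\le1$, then $|\xi_i^l|\le3$. The gap in the critical values forces $|\xi_i^l|<\lambda\sqrt{e_b}$, and hence $t_l|\xi_i^l|\le\lambda H$. For an entering index there are two possibilities. If $\rho_i^l<\lambda\sqrt{e_b}$, then $P_i^l\le t_l\rho_i^l\le\lambda H$. Otherwise $\rho_i^l>1/\lambda$, and Lemma 3.2(b) gives

$$P_i^l\rho_i^l\le\tau_l\delta_l+\sum_{j\ \rm leaving}P_j^l|d_j^l|\le4H+2\sqrt n\,\lambda H\le6H.$$

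Consider a far step, so that $2\gamma_l\le\delta_l\le4\gamma_l$. Lemma 3.2(d) gives $\alpha_l\delta_l\le4e_l$. Hence

$$\alpha_l\le2e_l/\gamma_l\le2\lambda^2e_l,\qquad\alpha_l\sqrt{\delta_l}\le3\lambda e_l,\qquad\tau_{l+1}\le2\tau_l.$$

Thus $t_l(1+\sqrt{\delta_l})\le8\lambda H$, which gives the last two inequalities of (16). For an entering index, $\gamma_l/\rho_i^l$ is either below $\lambda\sqrt{e_b}$ or above $1/\lambda$. In both cases

$$p_i^l\le\min\Big\{\alpha_l\rho_i^l,\frac{\delta_l}{\rho_i^l}\Big\}\le\min\Big\{\frac{2e_l\rho_i^l}{\gamma_l},\frac{4\gamma_l}{\rho_i^l}\Big\}\le4\lambda\sqrt{e_l}.$$

The claim follows.

Sum (7) with $\phi=f_I$ up to a time at which $H$ is attained. Since $-\gamma_l\le\lambda^2e_b$ for every step, we get

$$H^2\le1+\lambda^2H^2+32n(L'\lambda H)^2.$$

Hence $H\le2$. Put $\omega=32\lambda L'=\eta/(5n)$. If $P_i>0$, then $x_i$ vanishes at some time in $[a,b]$. Apply (6) and (16) backwards from that time, and inductively forwards, where the condition $x_i^l\le1$ is maintained because $\omega\le1$. This gives

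$$P_i\le\omega,\qquad x_i^a\le\omega,\qquad\tau_bx_i^b\le\omega\qquad\text{whenever }P_i>0. \tag{17}$$

Now define

$$V=\tau_b(x^b-\xi^I)-(x^a-\xi^I)=\sum_lt_l(\xi^l-\xi^I)+P.$$

By Lemma 2.1, $V$ is supported on $I$ and is orthogonal to $\xi^I$. The two expressions for $V$ give, respectively,

$$\tau_b\langle V,r^b\rangle=\tau_b^2e_b-1+\tfrac12\|V\|^2,\qquad\langle V,r^b\rangle=-2\sum_lt_l\gamma_l+\langle P,r^b\rangle.$$

Substitute for $\tau_b^2e_b-1$ from (7) to obtain

$$\tfrac12\|V\|^2+\tau_b\langle P,s^b\rangle=\tau_b\langle P,x^b\rangle-\sum_l\Pi_l-\sum_lt_l(2\tau_b-\tau_l-\tau_{l+1})\gamma_l.$$

The weights in the last sum are nonnegative and add up to $(\tau_b-1)^2$. By (17), the right-hand side is at most $\frac32n\omega^2+\lambda^2H^2\le2n\omega^2$. Therefore $\|V\|\le2\sqrt n\,\omega$ and $\langle P,s^b\rangle\le2n\omega^2$.

Since $A(V-P)=0$ and $\|x^b-x^a\|\le\sqrt{\delta_a}+\sqrt{\delta_b}\le3$,

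$$\langle P,r^b-r^a\rangle=\langle V,x^b-x^a\rangle\le6\sqrt n\,\omega.$$

Together with (17), this gives $\langle P,s^a\rangle\le6\sqrt n\,\omega+3n\omega^2$. However, $\delta_a=2$, and Lemma 3.2(a),(b) applied to step $a$ gives

$$\langle P,s^a\rangle\ge\tau_{a+1}\sum_{\rm entering}p_i^a(\alpha_ad_i^a-p_i^a)\ge\alpha_a\delta_a-\|P^a\|^2\ge2\eta-n\omega^2.$$

These two bounds are incompatible with $\omega=\eta/(5n)$. □

**Theorem 4.1.** *There is an absolute constant $C$ with the following property. For every $A\in\mathbb R^{m\times n}$, $c\in\mathbb R^n$ and $y^0\in\mathbb R^m$, the algorithm of Section 3, with exact line search and one fixed Newton point per active set, stops at a minimizer of $F$ after at most $(n+1)^{Cm^2}$ steps.*

**Proof.** Divide the run into consecutive blocks of $L'$ steps. We bound the number of complete blocks. By Lemma 3.1, at most $N$ of them contain a step with $\alpha\ge1$.

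By Lemma 4.3, every other complete block contains at least $N+1$ steps with $\alpha>\eta$. Two of these steps, $a<b$, use the same active set $I$. Lemma 4.4 supplies a positive $\kappa\in\mathcal K_I$ with

$$F_a-f_I\ge\lambda^2\kappa,\qquad F_b-f_I\le\kappa/\lambda^2.$$

Charge the block to $(I,\kappa)$. By Lemma 3.2(d), step $a$ multiplies $F-f_I$ by at most $1-\eta/2$.

Suppose that $K\ge2$ blocks are charged to the same pair. After the first of them, $F-f_I\le\kappa/\lambda^2$. At the selected step $a$ of the last, $F-f_I\ge\lambda^2\kappa$. Hence $(1-\eta/2)^{K-2}\ge\lambda^4$, and

$$K\le2+8\eta^{-1}\ln(1/\lambda).$$

There are at most $(2n+1)N^2$ pairs. The total number of steps is consequently at most

$$L'\Big[1+N+(2n+1)N^2\big(2+8\eta^{-1}\ln(1/\lambda)\big)\Big].$$

Each of $N$, $L'$, $1/\eta$ and $1/\lambda$ is at most $q^{O(m^2)}$. The algorithm stops only where $F'=0$, and such a point minimizes $F$. □

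The theorem also applies to regularized problems, such as those of Keerthi and DeCoste (2005). In these problems the singular case never occurs.

**Corollary 4.1.** *Let $Q$ be a strictly convex quadratic on $\mathbb R^m$. From any starting point, Newton's method with exact line search minimizes $Q+F$ in at most $(n+2m+1)^{Cm^2}$ steps.*

**Proof.** Up to a constant, $Q=\frac12\sum_{i=1}^m\ell_i^2$ for affine functions $\ell_i$. Add the inequalities $\ell_i\le0$ and $-\ell_i\le0$ to (1), using the strict version of (3) for the second member of each pair. Exactly one member of each pair is always active. The enlarged system therefore has the same Newton points and line searches as $Q+F$, and Theorem 4.1 applies. □

## 5. Examples

The first example explains why we changed the rule for singular Hessians.

**Example 5.1.** In the singular case, Pınar (1998) computes the least norm Newton step. If that step leaves the current piece, the algorithm moves to the first breakpoint with positive step length. Consider

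$$y_1\le-2,\qquad -y_1\le-2,\qquad y_1\le1,\qquad -y_1\le1,\qquad y_2\le1.$$

At $(1,0)$ the first three inequalities are active, the Hessian is singular, and the least norm step is $(-2/3,0)$. The point $(1/3,0)$ lies outside the current piece. The first positive breakpoint is $\alpha=3$, which leads to $(-1,0)$. By symmetry, the next step returns to $(1,0)$, so the printed rule cycles. An exact line search in the same direction reaches the minimizer $(0,0)$.

The second example shows that Theorem 4.1 fails for Armijo backtracking, even with $m=1$ and $n=2$.

**Example 5.2.** Take $-y\le-1$ and $Ky\le0$ with $K>0$, and start at $y^0=1-\sqrt2$. Try $\alpha=1,\frac12,\frac14,\dots$, and accept the first value that decreases $F$ by at least $\sigma\alpha\delta$, where $0<\sigma\le\frac12$.

At every $y<0$ the Newton point is $1$, and every negative trial point passes the test. Consider the sequence that always takes the first negative trial point. Along this sequence $1-y$ is a rational multiple of $\sqrt2$, so no trial point is zero. Its first $k$ steps involve finitely many positive trial points, all of which are rejected when $K$ is large enough. For such $K$, the method remains at negative, hence nonoptimal, points for at least $k$ steps.

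The last example shows that no bound in terms of $m$ alone is possible.

**Example 5.3.** For $m=2$ and $n=2k+4$, we construct a system on which the algorithm takes more than $k$ steps. Begin with $\pm y_j\le0$ for $j=1,2$, and $y^0=(1,1)$. Every added inequality will have the form $\pm y_j\le\beta$ with $\beta>0$. Thus $F$ is strictly convex and its minimizer is $0$.

Suppose that $y^0,\dots,y^k$ have no zero coordinate. Choose $u\ne0$ orthogonal to $F'(y^0)$. Both coordinates of $u$ are nonzero; let $\sigma_j$ be their signs. Let $n_j$ be the number of existing inequalities of the form $\sigma_jy_j\le\beta$, and let $b_j$ be the sum of their right-hand sides. Put $z=y^0+tu$ and add

$$\sigma_jy_j\le(n_j+1)\sigma_jz_j-b_j,\qquad j=1,2.$$

For large $t$, the new right-hand sides are positive and the new inequalities hold strictly at $y^0,\dots,y^k$. The steps between these points are therefore unchanged.

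Now start at $y^0+t'u$, with $t'>t$ sufficiently large. The active inequalities are exactly those with signs $\sigma_j$, and the Newton point is $z$. By the choice of $u$, the line search ends at $y^0$. The two new inequalities have added one step, which completes the induction.

We have not tried to optimize $C$, and we do not know whether the exponent $O(m^2)$ can be reduced to $O(m)$. We also leave open whether a bound in terms of the dimensions holds for Han's least norm step in the singular case, where the Newton point depends on the current iterate.
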